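# Multiclass Calibration Distance with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration asks that forecast probabilities agree with observed label frequencies. The *calibration distance* of $T$ labeled forecasts is the least total change that makes them perfectly calibrated. For two classes it can be computed exactly in polynomial time, and it exceeds its fractional relaxation by $\Theta(T^{1/3})$ in the worst case. We determine what happens for $K$ classes. The answer is governed by the exponent
$$\gamma_K=1-\frac{K}{K^2-1}.$$
The worst-case gap to the relaxation is $\Theta(T^{\gamma_K})$, with constants independent of $K$, and a calibrated sequence within this additive error can be found in polynomial time. For every fixed $K\ge3$ and $\epsilon>0$, no polynomial-time algorithm achieves additive error $T^{\gamma_K-\epsilon}$ unless $P=NP$. We also determine the gap as a joint function of $T$ and the number of distinct forecasts, which was open even for two classes.

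## 1 Introduction

A probabilistic classifier is *calibrated* if, among the examples on which it forecasts a distribution $q$, the labels are distributed according to $q$. Exact calibration is rare, so one needs to measure how far a classifier is from it. Błasiok, Gopalan, Hu and Nakkiran [5] proposed the $\ell_1$ distance to the nearest calibrated predictor as the ground truth for such measures.

On a finite sample, this distance $C$ is the value of a clustering problem. The sample is partitioned into groups, and each forecast is moved to the label frequency of its group. Allowing an example to be split among groups gives the *lower* calibration distance $L$, which can be approximated by linear programming. Two questions follow. How much can $L$ underestimate $C$? Can some other efficient method estimate $C$ more accurately?

For two classes, Qiao and Zheng [10] proved $C\le L+O(\sqrt T)$, Wang and Yang [14] showed that the right order is $T^{1/3}$, and Qiao [9] gave an exact algorithm. These arguments use the ordering of forecasts on a line. With $K$ classes, a direct extension of the binning argument of [10] gives error $O_K(T^{1-1/K})$. To our knowledge, no better bound, matching lower bound, or hardness result was known for $K\ge3$.

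**Our Contributions.** We answer both questions for every number of classes. We give a polynomial-time algorithm that outputs calibrated forecasts at cost $L+O(T^{\gamma_K})$, and we show that this comparison with $L$ is tight. The exponents for $K=2,3,4$ are $1/3$, $5/8$ and $11/15$. For $K\ge3$ we prove that no polynomial-time algorithm has a smaller exponent unless $P=NP$. Thus the relaxation is, up to a factor $T^{o(1)}$ in the error, the best efficient estimate of the calibration distance. Finally, for each fixed $K$ we find the order of the gap when there are at most $m$ distinct forecasts. The binary case of this last result settles a question left open in [14]. Proofs appear in Appendix A.

## 2 Related Work

The distances $C$ and $L$ come from [5], and their sequence versions from [10]. Gopalan, Hu and Rothblum [7] studied the sample complexity of the multiclass lower distance. Qiao [9] computes the binary distance in $O(T^4)$ time. He also proves that exact computation is NP-hard when examples have unequal weights or noisy labels. Our hardness result uses unit weights and observed labels, and it rules out a polynomially large additive error.

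The closest work is by Wang and Yang [14], who treat two classes. They round masses to multiples of denominators on an adaptive rational grid. Their lower bounds use the spacing of fractions and geometrically growing multiplicities. With $m\lesssim T^{2/3}$ distinct forecasts, they place the gap between $\Omega(\sqrt m)$ and $O(\min\{m,T^{1/3},\sqrt m\log T\})$ and state that the joint order is open. Our lower bounds build on their two ideas, and we use the same support reduction through basic solutions.

Our linear program has the form of the fair assignment programs of [2, 3, 6]: centers are fixed and the label proportions at each center are bounded. From that literature we take the observation that merging clusters preserves proportion bounds, and the use of network flow for the final assignment. Esmaeili et al. [6] amplify additive hardness by duplicating an instance at infinite distance. We also duplicate, but all copies must fit into one simplex and each needs rational points with prescribed denominators. Constructing enough such copies is the main step of our reduction.

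The exponent $\gamma_K$ reflects the typical size of the smallest denominator in a small box, studied by Marklof [8]. We prove the worst-case estimates that we need directly. We also use a pairwise independence argument that is standard in metric Diophantine approximation [12], and a greedy rule from the chairman assignment problem [13].

## 3 Preliminaries

Let $K\ge2$, $d=K-1$ and $\gamma=\gamma_K$. We write $\Delta\subset\mathbb R^K$ for the probability simplex, $e_1,\dots,e_K$ for its vertices, and $\|\cdot\|$ for the $\ell_1$ norm. A nonzero $z\in\mathbb R_+^K$ has *mass* $|z|=\sum_hz_h$ and *center* $[z]=z/|z|$. Zero vectors are ignored in lists.

For $q\in\Delta$ and $\rho\in(0,1]$, we use a norm in which movement along $q$ is cheap, together with its dual norm:
$$\|v\|_{q,\rho}=\min\{\|w\|+\rho|r| : v=w+rq\},\qquad \|a\|^*_{q,\rho}=\max\{\|a\|_\infty,\ |\langle a,q\rangle|/\rho\}.$$
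Let $\lambda(q,\rho)=\min\{\|a\|^*_{q,\rho}:a\in\mathbb Z^K\setminus\{0\}\}$. Note that $\lambda(q,\rho)\ge1$.

**Fact 3.1** (Transference [1], combined with John's theorem). *Let $\Lambda$ be a full-rank lattice in a normed space of dimension at most $K$. If every nonzero vector of the dual lattice has dual norm at least $\lambda$, then every point of the space is within distance $K^2/\lambda$ of $\Lambda$.*

**Fact 3.2.** *A ball of radius $r$ centered in $\Delta$ covers at most a fraction $(2r)^d$ of $\Delta$.*

Indeed, its intersection with $\Delta$ lies in a translate of $\frac r2(\Delta-\Delta)$, and $\operatorname{vol}(\Delta-\Delta)=\binom{2d}{d}\operatorname{vol}(\Delta)$ by [11].

**Fact 3.3** ([4, Section 6]). *Call two points of $\mathbb Z^2$ adjacent if they differ by a unit vector. Given a finite $V\subset\mathbb Z^2$, it is NP-hard to decide whether $V$ can be partitioned into three-vertex paths.*

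## 4 Multiclass Calibration Distance

An instance consists of forecasts $p_1,\dots,p_T\in\Delta$ and labels $y_1,\dots,y_T\in\{1,\dots,K\}$. For computational statements the forecasts are rational. Consider the following problem, with any finite number of parts $i$:
$$\min\sum_{t,i}x_{ti}\,\|p_t-[z_i]\|\quad\text{s.t.}\quad z_i=\sum_tx_{ti}e_{y_t},\qquad\sum_ix_{ti}=1. \tag{1}$$
The calibration distance $C$ is the optimum over $x_{ti}\in\{0,1\}$. The lower calibration distance $L$ is the infimum over $x_{ti}\ge0$. For $K=2$ these are twice the quantities in [10, 14].

**Profiles.** Let $\nu=\sum_te_{y_t}$. A *profile* is a finite list $Z=(z_i)$ in $\mathbb R_+^K$ with sum $\nu$. Let $\operatorname{cost}(Z)$ be the fractional optimum of (1) with the $z_i$ fixed. This is one transportation problem per label, so an integral profile has an integral optimal assignment. Since $\Delta$ has diameter 2, Kantorovich duality gives
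$$\operatorname{cost}(Z)=\max_f\Big\{\sum_tf_{y_t}(p_t)-\sum_i\phi_f(z_i)\Big\},\qquad\phi_f(z)=\sum_hz_hf_h([z]), \tag{2}$$
where each $f_h:\Delta\to[-1,1]$ is 1-Lipschitz.

We compare two lists in $\mathbb R_+^K$ through the pseudometric
$$D(Z,Z')=\sup_\phi\Big|\sum_{z\in Z}\phi(z)-\sum_{z\in Z'}\phi(z)\Big|,$$
where $\phi:\mathbb R_+^K\to\mathbb R$ ranges over positively homogeneous 1-Lipschitz functions.

**The gap.** Let $\Gamma_K(T,m)$ be the supremum of $C-L$ over instances of length $T$ with at most $m\le T$ distinct forecasts. We will show that its order is
$$F_K(T,m)=\min\big\{m,\ \sqrt{m\Psi},\ T^{\gamma}\big\},\qquad
\Psi=\begin{cases}\log(2+T/m^{3/2}),&K=2,\\ T^{(K-2)/(K-1)},&K\ge3.\end{cases}$$

## 5 Hardness of Approximating the Distance

We begin with the limit on efficient algorithms.

**Theorem 5.1.** *Fix $K\ge3$ and $\epsilon>0$. Unless $P=NP$, no polynomial-time algorithm estimates $C$ within additive error $T^{\gamma-\epsilon}$ on all instances.*

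The reduction rests on an arithmetic observation. Take $a\in\mathbb Z^K$ and a small region on which $\langle a,q\rangle\approx1/s$. A part $z$ centered there has $|z|\approx s\langle a,z\rangle$, so its size is nearly a multiple of $s$. If we place about $s/3$ examples at each point of a small copy of $V$, a cheap solution must therefore group these points into triples.

This lets us encode the problem of Fact 3.3, provided the region contains suitably placed rational points with denominators close to $s$. We find about $s^K$ separated regions with this property, each of diameter about $s^{-K/d}$. Up to factors polynomial in $|V|$, the instance has length $T=s^{K+1}$, and the two cases of the reduction differ by $Ts^{-K/d}=T^\gamma$.

## 6 Algorithms for Multiclass Calibration Distance

The following guarantee matches Theorem 5.1. It is derived from Theorems 6.2, 6.3 and 6.4.

**Theorem 6.1.** ***(a)** A deterministic algorithm, polynomial in $T$, $K$ and the bit length of the forecasts, finds a partition of cost at most $L+O(T^\gamma)$. The implied constant is absolute.*

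***(b)** For fixed $K$ and at most $m$ distinct forecasts, a partition of cost at most $L+O_K(F_K(T,m))$ can be found in polynomial time.*

> **Algorithm 1: Repair$(J)$**
> 1. Solve LP (3) on the grid of level $J$ and reduce its support.
> 2. Convert the resulting masses into integer vectors with Algorithm 2.
> 3. Correct the label totals and assign the examples by minimum-cost flow.

### 6.1 Fractional Assignment to Fixed Centers

For $j\ge0$, let $\rho_j=2^{-j}$, $N_j=K2^j$ and $G_j=\Delta\cap N_j^{-1}\mathbb Z^K$. Define $\pi_j:\Delta\to G_j$ by rounding the first $d$ coordinates down to multiples of $1/N_j$. Its fibers are the *level-$j$ cells*. The cells are nested, and a level-$j$ cell has diameter at most $2\rho_j$. Their number is
$$|G_j|=\binom{N_j+d}{d}\le(9\cdot2^j)^d.$$

We assign examples fractionally to $G_J$. The label proportions at each grid point must lie in the box of its cell. With $M_c=\sum_tx_{tc}$, the program is
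$$\min\sum_{t,\,c\in G_J}x_{tc}\|p_t-c\|\quad\text{s.t.}\quad x\ge0,\quad\sum_cx_{tc}=1,\quad c_hM_c\le\sum_{t:y_t=h}x_{tc}\le\Big(c_h+\frac1{N_J}\Big)M_c\ \ (h\le d). \tag{3}$$

**Theorem 6.2.** *From LP (3) we can compute a profile $Z$, a set $S\subseteq G_J$ of at most $mK$ sites, and masses $(M_c)_{c\in S}$ of total $T$, such that*
$$\operatorname{cost}(Z)\le L+4\rho_JT\qquad\text{and}\qquad D\big(Z,(M_cc)_{c\in S}\big)\le2\rho_JT.$$

### 6.2 The Lattice Rounding Scheme

Rounding each vector $M_cc$ coordinatewise can cost a constant per site. Moving a unit of mass to a nearby site is much cheaper. So each site keeps an amount $k$ for which $kc$ is nearly integral, and passes the rest to a neighbor.

Set $S_J=S$. For $j=J-1,\dots,0$, form $S_j\subseteq S_{j+1}$ by keeping one site from each level-$j$ cell that meets $S_{j+1}$. The *level* $j(c)$ of a site is the least $j$ with $c\in S_j$. If $j(c)\ge1$, its *parent* is the site of $S_{j(c)-1}$ in the same level-$(j(c)-1)$ cell. Below, $\lfloor\cdot\rceil$ rounds each coordinate to a nearest integer.

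> **Algorithm 2: Lattice rounding**
>
> For each site $c$, in order of decreasing level, with current mass $M$:
> 1. Choose an integer $k\in[0,M]$ minimizing $\|kc-\lfloor kc\rceil\|+\rho_{j(c)}(M-k)$.
> 2. Append $\lfloor kc\rceil$ to the output list $Z'$.
> 3. Add $M-k$ to the mass of the parent, or discard it if $j(c)=0$.

A site is expensive only if it lies near a rational hyperplane with small coefficients, and few cells do so. Write $\lambda_c=\lambda(c,\rho_{j(c)})$.

**Theorem 6.3.** *The output satisfies $D\big((M_cc)_{c\in S},Z'\big)\le16K^2\sum_{c\in S}1/\lambda_c$. Moreover, if all sites of $S'\subseteq S$ have levels in a set $I$, then*
$$\sum_{c\in S'}\frac1{\lambda_c}\le162\,\Big(\sum_{j\in I}2^{j(d-1)}\Big)^{1/K}|S'|^{d/K}. \tag{4}$$

### 6.3 The Integral Assignment

The list $Z'$ need not have the correct label totals. Correcting them loses only a constant factor in the additive term.

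**Theorem 6.4.** *Let $Z$ be a profile. Given any list $Z'$ in $\mathbb Z_+^K$, we can efficiently find a partition of cost at most $\operatorname{cost}(Z)+6D(Z,Z')$.*

## 7 A Smaller Integrality Gap is not Possible

Both guarantees of Theorem 6.1 are tight relative to $L$.

**Theorem 7.1.** *Whenever $s=T^{1/(K+1)}\ge2$, there is an instance of length $T$ with $C\ge T^\gamma/1800$ and $L\le1600\,T^\gamma/s$. Moreover, there is an absolute $T_0$ such that $\Gamma_K(T,T)=\Theta(T^\gamma)$ for all $K\ge2$ and $T\ge T_0$, with absolute implied constants.*

In particular, for fixed $K$ the additive term cannot be reduced even if $L$ is multiplied by a factor $o(T^{1/(K+1)})$.

**Theorem 7.2.** *For every $K\ge2$ there is an $m_0$ such that $\Gamma_K(T,m)=\Theta_K(F_K(T,m))$ whenever $m_0\le m\le T$.*

## A Omitted Proofs

### A.1 Proof of Theorem 5.1

We first describe thin slabs beside rational hyperplanes. For $q\in\Delta$, let
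$$X(q)=(q_1,\ q_1+q_2,\ \dots,\ q_1+\dots+q_d).$$
For $a\in\mathbb Z^K$, summation by parts gives
$$\langle a,q\rangle=\langle b,X(q)\rangle+a_K,\qquad\text{where }b_i=a_i-a_{i+1}. \tag{5}$$
We call $b$ the *difference vector* of $a$. Let $P_H$ be the set of primitive vectors in $\{1,\dots,H\}^d$. For $0<\tau<1/2$, put
$$E_b=\{x\in[0,1]^d:\langle b,x\rangle\bmod1\in[\tau,2\tau]\}.$$

**Lemma A.1.** *Let $d\ge2$.*

1. *$|P_H|\ge H^d/3$, and no two vectors of $P_H$ are parallel.*
2. *If $b,b'\in\mathbb Z^d$ are linearly independent and $x$ is uniform in $[0,1]^d$, then $\langle b,x\rangle$ and $\langle b',x\rangle$ are independent and uniform modulo 1.*
3. *If $E\subseteq[0,1]^d$ is invariant under coordinate permutations, then $X^{-1}(E)$ covers a fraction $\operatorname{vol}(E)$ of $\Delta$.*

*Proof.* At most $H^d\sum_{g\ge2}g^{-2}<\frac23H^d$ vectors are not primitive, and parallel positive primitive vectors coincide. The map in (2) is a surjective homomorphism of tori, so it preserves uniform measure. For (3), $X$ maps $\Delta$ affinely onto $\{0\le x_1\le\dots\le x_d\le1\}$, whose permuted copies tile the cube. ∎

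Next we embed the planar grid. For $K\ge3$, let
$$u_1=\tfrac12(e_1-e_2),\qquad u_2=\tfrac14(e_1+e_2-2e_3),\qquad Ug=g_1u_1+g_2u_2.$$
Then $\|Ug\|=\max\{|g_1|,|g_2|/2\}+|g_2|/2$. So adjacent grid points are mapped to distance 1, diagonal neighbors to distance $3/2$, and all other pairs to distance at least 2.

**Lemma A.2.** *Let $Y\subset\mathbb Z^2$ have size a positive multiple of 3, and let $w\in\mathbb R^K$ have coordinate sum zero. Then $\sum_{g\in Y}\|Ug-w\|\ge\frac23|Y|$. Unless $Y$ is a three-vertex path, the sum is at least $\frac23|Y|+\frac14$.*

*Proof.* The ends of a straight path are at distance 2, so its sum is at least 2. For a bent path we may assume that the images are $0,u_1,u_2$, by translating, negating, and swapping the first two coordinates. The norm of a zero-sum vector is at least twice the absolute value of any partial sum of its coordinates. Hence
$$\|u_1-w\|+\|u_2-w\|+\|w\|\ge(1+2w_2)+(1+2w_3)-2(w_2+w_3)=2.$$

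A triple that is not a path has at most one adjacent pair. If it has none, its perimeter is at least $9/2$. If it has one, parity prevents the third point from being diagonal to both ends, so the perimeter is at least $1+\frac32+2=\frac92$. The sum of distances to $w$ is at least half the perimeter, hence at least $9/4$.

Any six grid points split into three non-adjacent pairs. If both parity classes have even size, pair within the classes. Otherwise the sizes are $(3,3)$ or $(1,5)$. The grid contains neither $K_{3,3}$ nor $K_{1,5}$, so some pair across the classes is non-adjacent, and the rest can be paired within the classes. Thus six points contribute at least $9/2$. For $|Y|\ge6$, split $Y$ into blocks of six and at most one triple. ∎

For the rest of this subsection $K\ge3$ is fixed, and implied constants depend only on $K$. Let $V$ be an instance of Fact 3.3. We may assume that $n=|V|$ is large and divisible by 3. After translating components, we may also assume $V\subseteq Q=\{0,\dots,2n\}^2$. For an integer constant $\omega\ge1$ chosen later, set
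$$H=n^\omega,\qquad B=n^9,\qquad\tau=\frac1{4B(3BH)^d},\qquad\theta=\frac{\tau}{Hn^5}.$$

A *window* is a tuple $(a,v,w_1,w_2)$ of vectors in $\mathbb Z^K$ satisfying the two conditions below. We write $v(g)=v+g_1w_1+g_2w_2$ and $s=|v|$, and we call $o=[v]$ the *origin*.

- **(W1)** $\langle a,v\rangle=1$, $\langle a,w_1\rangle=\langle a,w_2\rangle=0$, $\|a\|_\infty\le KH$, and $\frac1{3\tau}\le s\le\frac2\tau$.
- **(W2)** For all $g\in Q$, we have $v(g)\ge0$ and $\|[v(g)]-o-\theta Ug\|\le\theta/n^2$.

In particular, every $[v(g)]$ is within $5n\theta$ of $o$. For nonzero $z\in\mathbb Z_+^K$ with $\|[z]-o\|\le\xi\theta$, condition (W1) gives
$$\Big|\frac{s\langle a,z\rangle}{|z|}-1\Big|=s\,|\langle a,[z]-o\rangle|\le\frac{2K\xi}{n^5}\le\frac{\xi}{n^4}. \tag{6}$$
Taking $z=v(g)$ shows $|v(g)|=s(1+O(n^{-3}))$. Since $\theta\le n^{-4}$, it follows that
$$\|v(g)-v\|=O(s/n^3)\qquad\text{for all }g\in Q. \tag{7}$$

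**Lemma A.3.** *A fraction $\Omega(B^{-K})$ of $\Delta$ lies within distance $\theta$ of the origin of some window.*

*Proof.* **Choosing a location.** Call $x\in E_b$ *good for* $b\in P_H$ if $\operatorname{dist}(\langle b',x\rangle,\mathbb Z)>B\tau$ for every $b'\in\mathbb Z^d$ that is linearly independent of $b$ and has $\|b'\|_\infty\le BH$. By Lemma A.1(2) and a union bound, these points have measure at least
$$\tau\big(1-(3BH)^d\cdot2B\tau\big)=\tau/2.$$
The good sets for different $b$ are disjoint, and their union is permutation invariant. So $X(q)$ is good for at least a fraction $H^d\tau/6=\Omega(B^{-K})$ of the points $q\in\Delta$. Discard those with a coordinate below $n^2\theta$. They form a fraction $O(n^2\theta)=O(\tau/n^3)$, which is negligible in comparison.

Fix a remaining $q$ and its vector $b$. By (5), there is an $a\in\mathbb Z^K$ with difference vector $b$ and $\alpha:=\langle a,q\rangle\in[\tau,2\tau]$. It is primitive because $b$ is. Its entries differ by at most $dH$ and have a convex combination in $[0,1]$, so $\|a\|_\infty\le KH$.

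**The lattice in $a^\perp$ is dense.** Use the norm $\|\cdot\|_{q,\rho}$ with $\rho=\tau/H$, and abbreviate its dual by $\|\cdot\|^*$. Then $\|a\|^*\le KH$.

Suppose $a'\in\mathbb Z^K$ has $\|a'\|^*<BH/2$. Its difference vector $b'$ satisfies $\|b'\|_\infty\le BH$, and $|\langle a',q\rangle|<B\tau/2$. Goodness forces $b'=kb$ for an integer $k$ with $|k|\le BH$. So $a'-ka$ is a constant integer vector. Its common entry has absolute value
$$|\langle a'-ka,q\rangle|\le B\tau/2+2BH\tau<1,$$
and therefore $a'=ka$.

Now let $a'\in\mathbb Z^K\setminus\mathbb Za$ and $t\in\mathbb R$. Rounding $t$ to a nearest integer gives
$$\|a'-ta\|^*\ge BH/2-KH/2\ge BH/4.$$
The lattice $\mathbb Z^K\cap a^\perp$ is a direct summand of $\mathbb Z^K$. Its dual therefore consists of the restrictions of integer vectors $a'$ to $a^\perp$, and such a restriction has dual norm $\min_t\|a'-ta\|^*$. By Fact 3.1, every point of $a^\perp$ is within $O(1/(BH))$ of this lattice in the norm $\|\cdot\|_{q,\rho}$. The same holds for the hyperplane $\langle a,\cdot\rangle=1$ and its integer points, which exist because $a$ is primitive.

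**Building the window.** Within these hyperplanes, choose integer approximations
$$v\approx\frac q\alpha,\qquad w_i\approx\frac\theta\alpha\Big(u_i-\frac{\langle a,u_i\rangle}{\alpha}q\Big).$$
Each error has the form $w+rq$ with $\|w\|=O(1/(BH))$ and $|r|=O(1/(B\tau))$. For $g\in Q$ we also have $\theta|\langle a,Ug\rangle|/\alpha=O(n^{-4})$. Hence
$$\alpha v(g)=(1+\varepsilon_g)q+\theta Ug+\eta_g,\qquad|\varepsilon_g|=O(n^{-4}),\qquad\|\eta_g\|=O\Big(\frac{n\tau}{BH}\Big)=O\Big(\frac\theta{n^3}\Big).$$
By absorbing a multiple of $q$ into the first term, we may assume that $\eta_g$ has coordinate sum zero.

Every coordinate of $q$ is at least $n^2\theta$, so $v(g)\ge0$. Normalizing gives
$$[v(g)]=q+\theta Ug+O(\theta/n^3)\qquad\text{and}\qquad s=(1+\varepsilon_0)/\alpha.$$
For large $n$, these imply (W1), (W2) and $\|o-q\|\le\theta$. ∎

*Proof of Theorem 5.1.* **Construction.** By (W1) and (7), the entries of a window are polynomially bounded in $n$. Since $K$ is fixed, we can list all windows in polynomial time. Greedily select a maximal family $\mathcal W$ whose origins are at mutual distance at least $n^4\theta$.

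The balls of radius $2n^4\theta$ around these origins cover the set in Lemma A.3. Fact 3.2 and a packing bound give
$$\Omega\big(B^{-K}(n^4\theta)^{-d}\big)\le|\mathcal W|\le O(\theta^{-d}). \tag{8}$$
Let $A$ be the sum of the values $s$ over $\mathcal W$.

We build one instance for each $\sigma\in\mathbb Z^2$ that is a sum of $n/3$ elements of $Q$, with repetition allowed. There are $O(n^4)$ choices. Each window receives examples with total label counts
$$(n/3)v+\sigma_1w_1+\sigma_2w_2.$$
This is a sum of $n/3$ vectors $v(g)$, so it is nonnegative. We spread each label as evenly as possible over the $n$ forecasts $[v(g)]$, $g\in V$, which we call the *sites* of the window. By (7), each site has label counts $v/3+O(s/n^3)$. The total length is $T=\Theta(nA)$.

**Completeness.** Suppose $V$ has a path partition, and let $\sigma$ be the sum of its middle vertices. In each window, form one part with counts $v(g)$ for each middle vertex $g$. These counts have exactly the right total.

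Fill each part as far as possible from the three sites of its own path. This leaves $O(s/n^2)$ examples in the window, and they fill the remaining places at cost $O(n\theta)$ each. Each of the $2n/3$ end sites is within $\theta(1+2/n^2)$ of its middle site. Summing over windows,
$$C\le\frac{A\theta}3\Big(\frac{2n}3+O(1/n)\Big). \tag{9}$$

**Soundness.** Suppose $V$ has no path partition. Fix any $\sigma$ and any partition of the examples. Call a part *local* to a window if its center is within $n^4\theta/4$ of the origin. A part is local to at most one window. Charge half of each example's cost to the window containing its site. Charge the other half to the window to which its part is local, if there is one.

Fix a window. Measure mass in units of $s/3$ and length in units of $\theta$. We claim that its charge is at least $\frac{2n}3+\frac14-O(1/n)$. We may assume that the charge is at most $n$.

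By (6), each local part $z_i$ has a positive integer $k_i=\langle a,z_i\rangle$ and mass greater than 2. Its center is within $6n$ of $o$. Otherwise each of its members, from this window or another, would travel more than $n$, and the charge would exceed $n$. Applying (6) with $\xi=6n$ shows that its mass is $3k_i(1+O(n^{-3}))$.

Examples of this window in non-local parts travel $\Omega(n^4)$. So do examples of other windows in local parts. The total mass of both kinds is therefore $O(n^{-3})$. It follows that the local parts have total mass $n+O(n^{-2})$. Hence $\sum_i3k_i=n+O(n^{-2})$, and by integrality $\sum_i3k_i=n$.

Let $x_{gi}$ be the mass sent from site $g$ of this window to local part $i$. The row sums differ from 1, and the column sums from $3k_i$, by $O(n^{-2})$ in total. By removing excesses and then filling deficits, we make these marginals exact while changing $O(n^{-2})$ mass. All distances involved are $O(n)$, so the cost changes by $O(1/n)$. Moving each site to its ideal position in (W2) changes the cost by another $O(1/n)$.

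The resulting transportation problem has an integral optimum, which partitions $V$ into sets of sizes $3k_i$. Not all of these sets are paths. By Lemma A.2 the cost is at least $\frac{2n}3+\frac14$. The original masses $x_{gi}$ were charged in full to this window, so the claim follows. Summing over windows,
$$C\ge\frac{A\theta}3\Big(\frac{2n}3+\frac14-O(1/n)\Big). \tag{10}$$

**Size of the gap.** The threshold $\frac{A\theta}3\big(\frac{2n}3+\frac18\big)$ separates (9) from (10) with margin $\Omega(T\theta/n)$. By (8) and the choice of parameters,
$$\theta=H^{-K}n^{\pm O(1)},\qquad T=H^{d+dK}n^{\pm O(1)}=H^{K^2-1}n^{\pm O(1)},$$
where the exponents of $n$ do not depend on $\omega$. The margin is thus at least $T^\gamma n^{-O(1)}$. This exceeds $T^{\gamma-\epsilon}$ when $\omega$ is a large enough constant. Running the supposed estimator for every $\sigma$ then decides the problem of Fact 3.3. ∎

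### A.2 Proofs for Section 6

*Proof of Theorem 6.2.* Take any fractional solution of (1). For each $c\in G_J$, merge the parts whose centers lie in the cell of $c$ and assign them to $c$. The merged proportions are a convex combination of the old centers, so the constraints of (3) hold. The objective increases by at most $2\rho_JT$. Thus the LP value is at most $L+2\rho_JT$.

Group the examples into at most $mK$ types, according to forecast and label. Given an optimal solution, rescale each nonempty column $c$ by a factor $\alpha_c\ge0$. Choose the factors to minimize the objective while preserving the total mass of each type. A basic optimum has at most $mK$ nonzero factors. Spreading each type's assignment equally over its examples gives an optimal solution of (3) with at most $mK$ nonempty columns.

Let $Z=(z_c)$ be its profile. The constraints imply $\|[z_c]-c\|\le2\rho_J$. The triangle inequality gives the bound on $\operatorname{cost}(Z)$, and $\sum_c\|z_c-M_cc\|\le2\rho_JT$ gives the bound on $D$. ∎

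Theorem 6.3 needs two lemmas.

**Lemma A.4.** *For $q\in\Delta$, $\rho\in(0,1]$ and $M\ge0$, some integer $k\in[0,M]$ satisfies*
$$\|kq-\lfloor kq\rceil\|+\rho(M-k)\le4K^2/\lambda(q,\rho).$$

*Proof.* Let $\kappa=K^2/\lambda(q,\rho)$. If $M\le2\kappa/\rho$, take $k=0$. Otherwise Fact 3.1 gives an integer vector
$$z=(M-\kappa/\rho+r)q+w\qquad\text{with}\qquad\|w\|+\rho|r|\le\kappa.$$
Let $k=\sum_hz_h$. Since $|r|+\|w\|\le\kappa/\rho$, we have $k\in[M-2\kappa/\rho,M]\subseteq[0,M]$. Also $\|z-kq\|=\|w-(\sum_hw_h)q\|\le2\kappa$, and $\lfloor kq\rceil$ is at least as close to $kq$ as $z$ is. ∎

**Lemma A.5.** *For $R\ge1$, at most $(81R)^K2^{j(d-1)}$ level-$j$ cells contain a point $q$ with $\lambda(q,\rho_j)\le R$.*

*Proof.* Write $\rho=\rho_j$ and $N=N_j$. Such a point satisfies $|\langle a,q\rangle|\le R\rho$ for some integer vector $a$ with $k:=\|a\|_\infty\in[1,R]$. We claim that a fixed $a$ accounts for at most $25K(R/k)\rho|G_j|$ cells. This is immediate if $k\le2R\rho$.

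Suppose $k>2R\rho$ and such a point exists. A convex combination of the entries of $a$ then has absolute value below $k/2$. So two entries differ by at least $k/2$, and $|a_i-a_K|\ge k/4$ for some $i\le d$.

The grid point $c=\pi_j(q)$ satisfies $|\langle a,c\rangle|\le R\rho+2k\rho\le3R\rho$. Its coordinates other than $i$ and $K$ can be chosen in
$$\binom{N+d-1}{d-1}=\frac{d}{N+d}|G_j|\le\rho|G_j|$$
ways. Once they are fixed, consecutive values of $c_i$ change $\langle a,c\rangle$ by at least $k\rho/(4K)$. This leaves at most $1+24KR/k\le25KR/k$ values of $c_i$, which proves the claim.

At most $2K(3k)^d$ integer vectors have $\|a\|_\infty=k$. Summing over $k\le R$ gives at most $50K^2\,27^dR^K2^{j(d-1)}$ cells. Finally, $50K^2\,27^d\le81^K$ because $2K^2\le3^K$. ∎

*Proof of Theorem 6.3.* Processing a site $c$ with parent $c'$ replaces $Mc$ by $\lfloor kc\rceil$ and $(M-k)c'$. We have $\|c-c'\|\le4\rho_{j(c)}$. For a positively homogeneous 1-Lipschitz $\phi$, the sum of $\phi$ over the list therefore changes by at most
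$$\|kc-\lfloor kc\rceil\|+4\rho_{j(c)}(M-k).$$
The same bound holds at level 0, where $\rho_0=1$. By Lemma A.4 it is at most $16K^2/\lambda_c$. Summing over sites proves the first claim.

Sites of level $j$ occupy distinct level-$j$ cells. Let $W=\sum_{j\in I}2^{j(d-1)}$. By Lemma A.5, the $i$-th smallest value $\lambda$ on $S'$ satisfies $i\le(81\lambda)^KW$. Now (4) follows from $\sum_{i\le|S'|}i^{-1/K}\le2|S'|^{d/K}$. ∎

*Proof of Theorem 6.4.* Let $\delta=D(Z,Z')$. Linear test functions with coefficients $\pm1$ show that $\|\nu-\sum_{z\in Z'}z\|\le\delta$. Adding or deleting at most $\delta$ unit vectors therefore turns $Z'$ into an integral profile $Z''$ with $D(Z,Z'')\le2\delta$.

For nonzero $z,z'\ge0$ we have $|z'|\,\|[z]-[z']\|\le2\|z-z'\|$. Hence each function $\phi_f$ in (2) satisfies
$$|\phi_f(z)-\phi_f(z')|\le\|z-z'\|+|z'|\,\|[z]-[z']\|\le3\|z-z'\|. \tag{11}$$
It is also positively homogeneous. So (2) gives $\operatorname{cost}(Z'')\le\operatorname{cost}(Z)+6\delta$. An integral minimum-cost flow for each label attains $\operatorname{cost}(Z'')$. ∎

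*Proof of Theorem 6.1.* By Theorems 6.2–6.4, the output of Algorithm 1 costs at most
$$L+16T2^{-J}+96K^2\sum_{c\in S}1/\lambda_c. \tag{12}$$

**(a)** Let $\beta=d-1/K\ge1/2$. By (4) and the bound on $|G_j|$, level $j$ contributes at most $162\cdot9^d2^{j\beta}$ to the sum in (12). Since $K^29^d\le36^d\le36^{\beta+1}$, the excess over $L$ is
$$O\big(T2^{-J}+36^{\beta+1}2^{J\beta}\big),$$
with an absolute constant.

Put $\zeta=T^{1/(\beta+1)}=T^{K/(K^2-1)}$, so that $\zeta^\beta=T/\zeta=T^\gamma$. If $\zeta<36$, any partition costs at most $2T\le72T^\gamma$. Otherwise choose $J$ with $\zeta/72<2^J\le\zeta/36$. Both terms are then $O(T^\gamma)$. Also $|G_J|\le\zeta^d\le T$, so the running time is polynomial.

**(b)** Run Algorithm 1 for every $J$ with $2^J\le3T$, and keep the best of these outputs and the output of (a). In each case below, $2^J$ is the largest power of two not exceeding the stated target. Recall that $|S|\le mK$.

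The target $T$ gives excess $O_K(m)$, because $\lambda_c\ge1$.

For $K\ge3$, applying (4) to all of $S$ bounds the excess by
$$O_K\big(T2^{-J}+2^{J(d-1)/K}m^{d/K}\big).$$
The target $T^{K/(2d)}m^{-1/2}\in[1,T]$ makes both terms $O_K(\sqrt{m\Psi})$.

For $K=2$, take the target $m(2+T/m^{3/2})$. Then $T2^{-J}\le2\sqrt m$. The levels with $2^j\le m$ contribute $\sum_jO(2^{j/2})=O(\sqrt m)$, as in (a). There are $O(\Psi)$ other levels, and by (4) they contribute $O(\sqrt{m\Psi})$ together. ∎

### A.3 Proofs for Section 7

The next two lemmas separate the choice of labels from the choice of forecasts. The first makes $L$ small for any forecasts. The second makes $C$ large for any labels.

**Lemma A.6.** *Any forecasts taking at most $m$ distinct values can be labeled so that $L\le400Km^{1-1/d}$.*

*Proof.* We first order the forecasts, keeping equal values together, so that
$$\ell:=\sum_{t<T}\|p_{t+1}-p_t\|\le180\,m^{1-1/d}.$$
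For $d=1$, sort them. For $d\ge2$ and $m<9^d$, any such order has $\ell\le2m\le18m^{1-1/d}$.

Otherwise choose $J$ with $9\cdot2^J\le m^{1/d}<18\cdot2^J$, and sort lexicographically by $(\pi_0,\dots,\pi_J)$. At most $|G_j|$ steps first change cell at level $j$, and each has length at most $4\rho_j$. The other nonzero steps have length at most $2\rho_J$. Hence $\ell\le8m2^{-J}+2m2^{-J}\le180\,m^{1-1/d}$.

Let $R_t=\sum_{i\le t}(p_i-e_{y_i})$. Choose $y_t$ to be the index of a largest coordinate of $R_{t-1}+p_t$, which is positive because the coordinates sum to 1. By induction, all coordinates of $R_t$ exceed $-1$. They sum to zero, so $\|R_t\|\le2K$.

The list $(p_t)_t$ has sum $\nu+R_T$. Changing its entries by at most $2K$ in total gives a profile $Z$. By (2), (11) and summation by parts,
$$L\le\operatorname{cost}(Z)\le6K+\max_f\sum_t\langle f(p_t),e_{y_t}-p_t\rangle\le6K+2K(1+\ell).\qquad∎$$

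**Lemma A.7.** *Place $M_i$ forecasts at each site $c_i$, and let $r_i\ge0$. Suppose that for every $i$:*

- *$\|c_i-c_j\|\ge2r_i$ for all $j\ne i$;*
- *$\|c_i-[z]\|\ge r_i$ for all $z\in\mathbb Z_+^K$ with $1\le|z|\le2M_i$.*

*Then $C\ge\frac12\sum_iM_ir_i$ for every labeling.*

*Proof.* Fix a partition. If no part has its center in the open ball of radius $r_i$ around $c_i$, the examples at $c_i$ pay at least $M_ir_i$. Otherwise such a part has more than $2M_i$ members. More than $M_i$ of them come from other sites, and each of these pays at least $r_i$. The balls are disjoint, so each example is counted at most twice: once for its site and once for the center of its part. ∎

*Proof of Theorem 7.1.* Set
$$M=K\lceil s\rceil,\qquad m=\lceil T/M\rceil,\qquad r=s^{-K/d}/900.$$
Since $M\le2Ks\le T$, we have $m\le2s^K/K\le s^K$. The number of centers $[z]$ with $z\in\mathbb Z_+^K$ and $|z|\le2M$ is at most $\binom{2M+K}{K}\le(14s)^K$.

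Choose $m$ sites one at a time, each at distance at least $2r$ from these centers and from the earlier sites. This is possible because, by Fact 3.2, the excluded fraction of $\Delta$ is less than $(15s)^K(4r)^d\le1$. Distribute the $T$ forecasts with at most $M$ per site.

Lemma A.7 gives $C\ge Tr/2=T^\gamma/1800$. Using $K^{1/d}\le2$, Lemma A.6 gives labels with
$$L\le400K(2s^K/K)^{1-1/d}\le1600\,s^{K-K/d}=1600\,T^\gamma/s.$$

Let $s_0=10^7$ and $T_0=s_0^3$. If $s\ge s_0$, the gap is at least $T^\gamma/3600$. If $s<s_0$ and $T\ge T_0$, take the largest $K'$ with $T^{1/(K'+1)}\ge s_0$. Then $2\le K'<K$ and $T<s_0^{K'+2}$. Placing the $K'$-class instance on a face of $\Delta$ preserves $C$ and $L$. Its gap is at least
$$T^{\gamma_{K'}}/3600\ge s_0^{-8/3}\,T/3600.$$
The upper bound is Theorem 6.1(a), whose cost analysis also applies to real forecasts. ∎

*Proof of Theorem 7.2.* The upper bound is Theorem 6.1(b). For the lower bound it suffices to prove a gap of $\Omega_K(\min\{m,\sqrt{m\Psi}\})$ for large $m\le T^{K/(K+1)}/36$. At the end of this range the bound is $\Omega_K(T^\gamma)$, and $\Gamma_K$ is nondecreasing in $m$.

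**The case $K\ge3$.** Set
$$M=\lceil T/m\rceil,\qquad\tau=\frac1{8M},\qquad H=\big\lceil3(m\tau^{d-1})^{1/(2d)}\big\rceil,\qquad r=\frac\tau{dH}.$$
We have $H^d\tau\le1$. This is clear if $H=1$. Otherwise $H^d\tau\le6^d(m\tau^K)^{1/2}\le6^d(m^{K+1}/T^K)^{1/2}\le1$.

Let $E=X^{-1}\big(\bigcup_{b\in P_H}E_b\big)$. By Lemma A.1 and inclusion–exclusion, the fraction of $\Delta$ covered by $E$ is at least
$$|P_H|\tau-\tfrac12(|P_H|\tau)^2\ge H^d\tau/6.$$

Suppose $X(q)\in E_b$, and let $z\in\mathbb Z_+^K$ have $1\le|z|\le2M$. Then $\langle b,X([z])\rangle$ is a multiple of $1/|z|$, and $1/|z|\ge4\tau$. It therefore differs from $\langle b,X(q)\rangle$ by at least $\tau$. Hence $\|q-[z]\|\ge r$.

The choice of $H$ gives $m(4r)^d\le H^d\tau/6$. By Fact 3.2 we can choose $m$ sites in $E$ at mutual distance at least $2r$. Distribute the forecasts with at most $M$ per site. Lemma A.7 yields
$$C\ge\frac{Tr}2\ge\frac m{32dH},\qquad\text{where }H=O\big(1+m^{1/2}T^{-(d-1)/(2d)}\big).$$
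Thus $C=\Omega_K(\min\{m,\sqrt{m\Psi}\})$.

Since $T\ge m^{(K+1)/K}$, we also have $H=O(m^{1/(dK)})$, and so $C=\Omega_K(m^{1-1/(dK)})$. The labels of Lemma A.6 therefore give $L\le C/2$ for large $m$.

**The case $K=2$.** Identify $\Delta$ with $[0,1]$ and measure distance by absolute value, which only decreases distances. Set
$$J=\min\Big\{m-1,\ \Big\lfloor\log_4\frac{T}{2m^{3/2}}\Big\rfloor\Big\},\qquad H=\Big\lfloor\sqrt{\frac{m-1}J}\Big\rfloor.$$
Both are at least 1. By Lemma A.1(1) applied in two dimensions, there are between $H^2/6$ and $H^2$ reduced fractions $a/b$ with $1\le a\le b\le H$. For each of them and each $j\in\{1,\dots,J\}$, place $M_j=4^jH$ forecasts at
$$\frac ab-\delta_j,\qquad\text{where }\delta_j=\frac{4^{-j}}{4H^2}.$$
Give this site radius $\delta_j/4$. This uses at most $H^2J\le m-1$ sites and at most $2H^34^J\le T$ examples. Put the remaining examples at 0, with radius 0.

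We check the conditions of Lemma A.7.

- Distinct fractions $a/b$ are at least $H^{-2}$ from each other and from 0, while all offsets are at most $H^{-2}/16$.
- Two sites of one fraction with indices $j<j'$ are at least $3\delta_j/4$ apart.
- Any fraction other than $a/b$ with denominator at most $2M_j$ is at least $1/(2M_jH)=2\delta_j$ from $a/b$. So every fraction with such a denominator is at least $\delta_j$ from the site.

Each site at an offset contributes $M_j\delta_j/4=1/(16H)$ to the sum in Lemma A.7. Therefore
$$C\ge\frac{HJ}{192}=\Omega(\sqrt{mJ})=\Omega\big(\min\{m,\sqrt{m\Psi}\}\big).$$
Lemma A.6 gives labels with $L\le800$, which is at most $C/2$ for large $m$. ∎
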